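# Mixed-State Coherence Conversion: The Rate under Strictly Incoherent Operations Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence distillation and dilution have single-letter rates under the standard classes of incoherent operations. We study conversion between two mixed states under strictly incoherent operations (SIO), the class for which Zhao *et al.* [*IEEE Trans. Inf. Theory* 65, 6441 (2019)] discovered bound coherence. We show that the optimal rate with vanishing error is uncomputable, when the two states are given as rational matrices of arbitrary finite dimension. From a Turing machine and any $\varepsilon>0$ we construct bound coherent states $\rho$ and $\sigma$. If the machine halts, then $\rho^{\otimes n}$ can be converted exactly into $\sigma^{\otimes n}$ for some $n$. If it does not, the rate is at most $\varepsilon$. Thus no algorithm approximates the rate within any fixed factor or any fixed additive error. The same holds for physically incoherent operations, and multi-copy and catalytic convertibility under SIO are undecidable. The proof combines a rigidity argument for SIO with the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. In contrast, we show that it is decidable whether the SIO rate is positive.

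## I. Introduction

The resource theory of coherence [1]–[3] treats superposition in a fixed basis as a commodity. Diagonal states are free, and several classes of free operations are in use. These include the maximal (MIO), dephasing-covariant (DIO), incoherent (IO), strictly incoherent (SIO) and physically incoherent (PIO) operations [2], [4]–[6]. For each class, the central asymptotic question is how many copies of a state $\sigma$ can be made per copy of a state $\rho$.

The answer is known when one of the two states is the cosbit $|\Psi_2\rangle=(|0\rangle+|1\rangle)/\sqrt2$. Winter and Yang [4] found the distillation rate under IO and the formation cost under IO and SIO. For general pairs of states they obtained bounds. Under MIO and DIO the theory is reversible, so every rate is a ratio of relative entropies of coherence [7], [8]. Zhao, Liu, Yuan, Chitambar and Winter [9] showed that SIO behaves differently: some coherent states yield no cosbits at all. Such *bound coherence* is generic [10], and Lami [11] determined the remaining distillation and formation rates. Since a generic state cannot be distilled under SIO, these formulas give no protocol for converting one generic state into another.

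In the present paper we show that this last part of the picture cannot be completed. The SIO rate between two mixed states is uncomputable, even up to a constant factor (Theorem 4 and Corollary 9). This rules out every formula that an algorithm could evaluate, single-letter or otherwise. The statement concerns vanishing error and states of unbounded finite dimension. The hard instances are real, full-rank matrices with constant diagonal. On the other hand, whether the rate is positive is decided by a semidefinite programme (Theorem 12). Table I summarizes the situation.

Undecidability in quantum information theory was examined in [12]. Scandi and Surace [13] proved that convertibility is undecidable when the free operations are generated by an arbitrary list of channels given as input. They asked for a similar result in a natural resource theory. Here the operations are a fixed, standard class, and only the two states vary. Recent work treats the computability of channel capacities [14], [15], and we do not use it. Our one deep external ingredient is the theorem of [16], [17], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [18].

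The paper is organized as follows. Section II defines the rates and Section III reviews subgroup tests. In Section IV we state the main theorem, construct the states and give the conversion protocol. Section V proves the converse. Section VI draws the consequences for algorithms and catalysis, and Section VII treats positivity of the rate, after which we conclude.

| | $\rho\to\Psi_2$ | $\Psi_2\to\sigma$ | $\rho\to\sigma$ |
|---|---|---|---|
| MIO, DIO | $C_r(\rho)$ | $1/C_r(\sigma)$ | $C_r(\rho)/C_r(\sigma)$ |
| IO | $C_r(\rho)$ | $1/C_f(\sigma)$ | bounds in [4] |
| SIO | $Q(\rho)$ | $1/C_f(\sigma)$ | **uncomputable** [∗] |
| PIO | $Q(\rho)$ | $1/C_f^{\mathcal U}(\sigma)$ | **uncomputable** [∗] |

*Table I. Asymptotic conversion rates. Entries marked [∗] are proved here. The others, and the definitions of the coherence measures, are in [4], [7], [8], [11].*

## II. Coherence Conversion

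### A. Classes of incoherent operations

Every system has a fixed basis, and composite systems carry the product basis. We use the following classes.

- **SIO** [4], [5] are the channels with Kraus operators that have at most one nonzero entry in each row and in each column.
- **PIO** [6] form a subclass of SIO. We only need that it contains discarding of subsystems, permutations of the basis, measurements by diagonal projectors, and their combinations.
- A **postselected SIO** keeps some of the Kraus operators of an SIO and normalizes the output. The success probability may be any positive number.

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[P]$ for the indicator of a statement $P$. Logarithms are binary.

### B. Conversion rates

**Definition 1.** For $\mathcal O\in\{\mathrm{SIO},\mathrm{PIO}\}$, the conversion rate is
$$R_{\mathcal O}(\rho\to\sigma)=\sup\Big\{R:\ \lim_{n\to\infty}\inf_{\Lambda\in\mathcal O}\big\|\Lambda(\rho^{\otimes n})-\sigma^{\otimes\lfloor Rn\rfloor}\big\|_1=0\Big\}.$$

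Our converse holds for a more permissive task.

**Definition 2.** The relaxed rate $R^*(\rho\to\sigma)$ is the supremum of the numbers $R$ with the following property. Along some sequence $m\to\infty$ there are integers $n$ with $Rn\le m$, arbitrary states $\tau$ of dimension $D=o(m)$, and postselected SIO taking $\rho^{\otimes n}\otimes\tau$ to $m$-copy states whose single-copy marginals $\omega_t$ satisfy
$$\frac1m\sum_{t=1}^m\|\omega_t-\sigma\|_1\to0 .$$

Clearly $R_{\rm PIO}\le R_{\rm SIO}\le R^*$.

## III. Subgroup Tests

In this section we review the result of [16], [17] in the form that we need.

Consider the free group on a finite set $S$, with identity $e$. The elements of $S\cup S^{-1}$ are called *letters*, and $|w|$ is the reduced length of a word $w$. A *finite action* assigns to each generator a permutation of a nonempty finite set $\Omega$. We write it as a right action $s\mapsto s\cdot w$.

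A *test* consists of $S$, a radius $r_0\ge1$, and a family $\mathcal A$ of subsets of $V=\{g:|g|\le r_0\}$. A point $s\in\Omega$ *passes* if
$$\{g\in V:\ s\cdot g=s\}\in\mathcal A .$$

**Theorem 3 (Bowen, Chapman, Lubotzky and Vidick [16]; Bowen, Chapman and Vidick [17]).** *There is an algorithm that maps a Turing machine to a test and a rational $\lambda\in(0,1)$, with the following properties. If the machine halts, there is a finite action in which every point passes. If it does not halt, then in every finite action at most a fraction $1-\lambda$ of the points pass.*

This is Main Theorem II of [16] (Section 7 there) combined with Theorem 1.1 of [17]. The gap $\lambda$ is computable from the machine. In [16] a test is a probability distribution over finitely many conditions on the stabilizer. We take the conjunction of the conditions of positive probability. This preserves perfect value and can only lower other values.

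## IV. The Conversion Rate under SIO

We can now state the main result.

**Theorem 4.** *There is an algorithm that, given a Turing machine and a rational $\varepsilon\in(0,1)$, outputs two full-rank density matrices $\rho,\sigma$ with rational entries and constant diagonals, such that:*

1. *If the machine halts, then $\Lambda(\rho^{\otimes n})=\sigma^{\otimes n}$ for some $n\ge1$ and some PIO $\Lambda$. In particular $R_{\rm PIO}(\rho\to\sigma)\ge1$.*
2. *If the machine does not halt, then $R^*(\rho\to\sigma)\le\varepsilon$.*

Full-rank states have zero SIO distillable coherence [10], so the coherence of these states is bound.

The idea is as follows. The source is a collection of *sites* and the target is a collection of *items*, both made of registers. The off-diagonal entries are chosen so that an item can only be produced by moving suitable registers into it from the sites. Producing an item also reveals certain parities of registers used by other items, and the coherence of those items must survive this. As in a CSS code, the two requirements are compatible only if the supports overlap correctly. Those overlaps encode a finite action.

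### A. The states

Take the test and the gap $\lambda$ from Theorem 3. For a map $c:V\to[|V|]$ put
$$\operatorname{Fix}(c)=\{g\in V:c(g)=c(e)\}.$$
Let $\mathcal C$ be the set of all $c$ with $\operatorname{Fix}(c)\in\mathcal A$. Its elements are called *labels*. Choose integers $G>|\mathcal C|/\varepsilon$ and $b\ge 1$ with
$$(1-\lambda)^b<\frac1{2G}, \tag{1}$$
and set
$$W=\{w:|w|\le br_0\},\qquad k=|W|,\qquad L=2G+2,\qquad K=Lk .$$

**Registers.** A register holds a pair $(u,z)\in[q]\times\mathbb Z_p$. We call $u$ its *value* and $z$ its *level*. The integers $q$ and $p$ are fixed below, and $p$ is even, so levels can be read modulo 2.

A *site* has a label $c\in\mathcal C$. It consists of $K$ registers, named $(\kappa,w)\in[L]\times W$, and some *mask* bits. An *item* has a type $\kappa\in[L]$. It consists of $k$ registers, named $(\kappa,w)$ with $w\in W$, and some *flag* bits.

**Checks.** A check $i$ has a type $\kappa_i$, two words $w_i^1,w_i^2\in W$, and two $\mathbb Z_2$-valued functions $\alpha_i^1,\alpha_i^2$ of the label and contents of a site. Write $z_{\kappa,w}$ for the level of register $(\kappa,w)$. For each type $\kappa$ we introduce three kinds of checks.

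(a) For $\kappa'\ne\kappa$, a letter $\ell$, and $w,w'\in W$ with $w\ell,w'\ell\in W$, the words are $(w,w\ell)$ and
$$\alpha^1=z_{\kappa',w'}+\mu_i,\qquad \alpha^2=z_{\kappa',w'\ell}.$$

(b) For $\kappa'\neq\kappa$, $g\in V$, and $w\in W$ with $wg\in W$, the words are $(w,wg)$ and
$$\alpha^1=\alpha^2=\mathbf 1[g\in\operatorname{Fix}(c)]\,z_{\kappa',w}.$$

(c) For $\theta\in[|V|]$, $g\in V$, and $w\in W$ with $wg\in W$, the words are $(w,wg)$ and
$$\alpha^1=\mathbf 1[c(g)=\theta],\qquad \alpha^2=\mathbf 1[c(e)=\theta].$$

Each check $i$ of kind (a) has its own mask bit $\mu_i$ in every site, and its own flag bit $f_i$ in every item of type $\kappa_i$. For kinds (b) and (c) we put $f_i=0$. Number all the checks $1,\dots,N$ and set $p=2N+4$.

**Parameters.** Choose $q$ of the form $2^{2^j}$ with $q\ge32Kp$ and
$$\frac{K\log q+Kp+N}{\log q-\log\log q}-K+\frac{4K}{\log q}<\frac1{9K^2}. \tag{2}$$
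The left side tends to zero as $q\to\infty$, so a search finds such a $q$. Put
$$\eta=\frac1{2Kpq},\qquad\gamma=\frac\eta2 .$$
Then $(1/q+\eta)^2\le 4/q^2\le\gamma/2$.

To each of the $Kp$ pairs $(\xi,z)$ of a register name and a level, assign a tree $T_{\xi,z}$ on $[q]$. The $j$-th tree consists of three paths of lengths $1$, $j+1$ and $q-j-3$ with a common end. These trees have maximum degree 3, are pairwise non-isomorphic, and have no nontrivial automorphisms. Define
$$\phi_\xi\big((u,z),(u',z')\big)=\begin{cases}1& (u,z)=(u',z'),\\ \gamma& z\ne z',\\ -\eta& z=z'\text{ and }\{u,u'\}\text{ is an edge of }T_{\xi,z},\\ \eta&\text{otherwise.}\end{cases}$$

**Source.** Let $\mathcal X$ be the set of contents of a site. For $x,x'\in\mathcal X$ put
$$h_c(x,x')=\sum_{i=1}^N\sum_{\beta=1}^2\mathbf 1\big[z'_{\kappa_i,w_i^\beta}-z_{\kappa_i,w_i^\beta}=i+1\big]\,\alpha_i^\beta(c,x),$$
where differences of levels are taken in $\mathbb Z_p$. With $\mu,\mu'$ the vectors of mask bits, define
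$$C_c(x,x')=\mathbf 1[\mu=\mu']\,(-1)^{h_c(x,x')+h_c(x',x)}\prod_\xi\phi_\xi(x_\xi,x'_\xi). \tag{3}$$

**Target.** Let $\mathcal Y_\kappa$ be the set of contents of an item of type $\kappa$. Write $y\sim y'$ if the flags agree and all $k$ level differences $z'_{\kappa,w}-z_{\kappa,w}$ equal the same element $\delta(y,y')\in\mathbb Z_p$. The equivalence classes are called *blocks*. A block consists of $p$ *layers*, on each of which the levels are fixed and the values range over $[q]^k$. For $y\sim y'$ put
$$h_\kappa(y,y')=\sum_{i:\,\kappa_i=\kappa}\mathbf 1[\delta(y,y')=i+1]\,f_i,$$
$$C_\kappa(y,y')=(-1)^{h_\kappa(y,y')+h_\kappa(y',y)}\prod_{w\in W}\phi_{\kappa,w}(y_w,y'_w). \tag{4}$$
For $y\not\sim y'$ put $C_\kappa(y,y')=0$.

The matrices (3) and (4) are rational and symmetric, with unit diagonal. In each row the moduli sum to at most $(1+pq\eta)^K<2$, so they are positive definite. The states of Theorem 4 are
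$$\rho=\bigotimes_{c\in\mathcal C}\frac{C_c}{|\mathcal X|},\qquad\sigma=\bigotimes_{\kappa\in[L]}\frac{C_\kappa}{|\mathcal Y_\kappa|}.$$
Thus a copy of $\rho$ is one site of each label, and a copy of $\sigma$ is one item of each type. Note that
$$\log\prod_\kappa|\mathcal Y_\kappa|=\log|\mathcal X|\le K\log q+Kp+N. \tag{5}$$

### B. An exact protocol

**Proof of Theorem 4, part 1.** Take a finite action on $\Omega$ in which every point passes, and let $n=|\Omega|$. Join $s$ to $s\cdot g$ whenever $g\in V$ and $s\cdot g\ne s$. This graph has maximum degree less than $|V|$, so it has a proper colouring $\chi:\Omega\to[|V|]$. Put $c_s(g)=\chi(s\cdot g)$. Then
$$\operatorname{Fix}(c_s)=\{g\in V:s\cdot g=s\},$$
so $c_s$ is a label. Index the copies of $\rho$ by $\Omega$. From copy $s$ keep the site with label $c_s$ and discard the others.

We form an item $(\kappa,t)$ for every $\kappa\in[L]$ and $t\in\Omega$. It takes its register $(\kappa,w)$ from site $t\cdot w$. For each check $i$ of type $\kappa$, consider the sum
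$$\alpha_i^1(\text{site }t\cdot w_i^1)+\alpha_i^2(\text{site }t\cdot w_i^2). \tag{6}$$
For kind (a), we define the flag $f_i$ of the item to be this sum. For the other kinds the sum vanishes; to see this, let $s=t\cdot w$.

- For kind (b), either $s\cdot g=s$ and the two terms coincide, or $g$ fixes neither $s$ nor $s\cdot g$ and both terms are zero.
- For kind (c), we have $c_s(g)=c_{s\cdot g}(e)$.

So (6) equals $f_i$ for every check.

Every register is moved exactly once, and every mask bit is added to exactly one flag. We have therefore defined a bijection $x\mapsto y$ between basis states. Apply it, measure the block of every item, and forget the outcomes. This is a PIO.

It remains to compare matrix entries. If $y$ and $y'$ lie in different blocks for some item, the output and $\sigma^{\otimes n}$ both vanish at $(y,y')$. Suppose they lie in the same blocks, and let $x,x'$ be their preimages.

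A check of kind (a) reads register $(\kappa',w')$ of site $t\cdot w$ and register $(\kappa',w'\ell)$ of site $t\cdot w\ell$. Both belong to the item $(\kappa',t\cdot ww'^{-1})$. Their levels therefore shift by the same amount from $x$ to $x'$, and the sum of these levels modulo 2 is unchanged. The flags of $y$ and $y'$ agree, so the masks of $x$ and $x'$ agree.

The factors $\phi$ in (3) and (4) are the same, since the registers have only been moved. Finally, grouping the terms by items and using (6) gives, modulo 2,
$$\sum_s h_{c_s}(x_s,x'_s)=\sum_{\kappa,t}h_\kappa(y_{\kappa,t},y'_{\kappa,t}),$$
and likewise with the arguments exchanged. Hence the output is exactly $\sigma^{\otimes n}$. ∎

## V. Upper Bound

Suppose that the machine does not halt and that $R^*(\rho\to\sigma)>\varepsilon$. Then there is a sequence of protocols as in Definition 2, each making $m$ items of every type from at most $Gm$ sites. From now on $n\le Gm$ is the number of sites, $c_1,\dots,c_n$ are their labels, and
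$$\mathbf C(x,x')=\prod_{s=1}^n C_{c_s}(x_s,x'_s).$$
Observe that $|\mathbf C(x,x')|\le\eta$ for $x\ne x'$. Equality holds exactly when $x$ and $x'$ differ in the value of one register and in nothing else.

Decompose the auxiliary state $\tau$ into pure states, and let $j$ index a pure state together with a Kraus operator. The output state has the form
$$\omega(y,y')=\sum_j a_{j,y}\,\overline{a_{j,y'}}\;\mathbf C\big(F_j(y),F_j(y')\big). \tag{7}$$
Here $y$ lists the contents of all $Lm$ items, and $F_j(y)\in\mathcal X^n$ is read off from the nonzero entry in row $y$ of the Kraus operator. For a zero row, choose $F_j(y)$ arbitrarily. The map $F_j$ is at most $D$-to-one on $\{y:a_{j,y}\ne0\}$. Let $(J,Y)$ be random with distribution $|a_{j,y}|^2$. We call a pair $(j,y)$ a *point*.

The proof has three steps. First, almost every item is made by moving registers. Second, which registers are moved can be predicted without looking at the levels. Third, the resulting assignments of registers form a finite action in which too many points pass.

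### A. Almost every item is made by moving registers

Let $\mathcal B$ be a block of type $\kappa$. For a map $F:\mathcal B\to\mathcal X^n$ write $\Gamma_F(y,y')=\mathbf C(F(y),F(y'))$.

We say that $F$ is *wired* on a subset of $\mathcal B$, with *chart* $\pi:W\to[n]$, if two conditions hold on that subset. First, register $(\kappa,w)$ of site $\pi(w)$ in $F(y)$ equals $y_w$, for all $w$. Second, all other registers and all masks of $F(y)$ are constant. A wired map *obeys the checks* if, for every $y$ and every check $i$ of type $\kappa$,
$$\alpha_i^1\big(\text{site }\pi(w_i^1)\text{ of }F(y)\big)+\alpha_i^2\big(\text{site }\pi(w_i^2)\text{ of }F(y)\big)=f_i. \tag{8}$$
Two elements of a layer are *adjacent* if they differ in exactly one value.

**Lemma 5.** *Let $F:\mathcal B\to\mathcal X^n$ be any map.*

*(i) Suppose that, on some layer, $|\Gamma_F|=\eta$ on all adjacent pairs, and that $\Gamma_F$ and $C_\kappa$ have the same product around every triangle of adjacent elements. Then $F$ is wired on that layer, and $\Gamma_F=C_\kappa$ there.*

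*(ii) Suppose that $F$ is wired on each of two different layers. Then one of the following holds.*

- *$F$ is wired on their union. In this case $\Gamma_F$ equals a constant $\pm\gamma^k$ between the layers, and the sign is $+$ if their levels differ by $\pm1$.*
- *The mean of $|\Gamma_F|$ between the layers is at most $\gamma^k/2$.*

*(iii) If $\Gamma_F=C_\kappa$ on $\mathcal B$, then $F$ is wired on $\mathcal B$ and obeys the checks.*

**Proof.** (i) Vary the value of register $w$ and fix the others. The $q$ images pairwise differ in exactly one value, so they all differ in the same register. Let that register have name $\xi$ and level $z'$, and let $z$ be the level of $y_w$. No level changes among these images, so all the $h_c$ vanish.

The negative entries of $\Gamma_F$ on these $q$ elements thus form a relabelled copy of $T_{\xi,z'}$. Those of $C_\kappa$ form $T_{(\kappa,w),z}$. By hypothesis, the symmetric difference of the two trees has an even number of edges in every triangle. It also has maximum degree at most 6. If it had an edge, then, as $q>12$, some third vertex would be joined to neither end, giving a triangle with one edge. So the two trees coincide. By our choice of trees, $\xi=(\kappa,w)$, $z'=z$, and the relabelling is the identity. That is, the moving register equals $y_w$.

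A change of $y_w$ therefore alters only a register named $(\kappa,w)$. Hence the registers with that name depend on $y_w$ alone, and the site of the moving register does not depend on the other values. So $F$ is wired on the layer, and (3) gives $\Gamma_F=C_\kappa$ there.

(ii) Let $\pi,\pi'$ be the two charts, and let $y,y'$ be independent and uniform in the two layers. For each $w$, the registers named $(\kappa,w)$ contribute to $|\Gamma_F(y,y')|$ a factor that depends only on $(y_w,y'_w)$. These factors are independent, and all remaining factors are at most 1.

If $\pi(w)=\pi'(w)$, the factor is at most $\gamma$, because the level of that register changes. If $\pi(w)\ne\pi'(w)$, each of the two registers involved has a uniform value in one layer and is constant in the other. The mean of the factor is then at most $(1/q+\eta)^2\le\gamma/2$. So the second alternative holds unless $\pi=\pi'$.

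If $\pi=\pi'$ but some constant register or mask differs between the layers, there is an additional factor of at most $\eta\le1/2$. Otherwise $F$ is wired on the union and $|\Gamma_F|=\gamma^k$. The sign depends only on levels, masks and labels, so it is constant. It is $+$ for a level difference of $\pm1$, because $i+1\notin\{0,\pm1\}$ modulo $p$ for all $i\in[N]$.

(iii) By (i) and (ii), $F$ is wired on $\mathcal B$. Let $i$ be a check of type $\kappa$, and take $y,y'$ with $\delta(y,y')=i+1$. Modulo $p$, the number $-(i+1)$ is not of the form $i'+1$ with $i'\in[N]$. So the sign of $\Gamma_F(y,y')$ is $-1$ raised to the left side of (8). The sign of $C_\kappa(y,y')$ is $(-1)^{f_i}$. ∎

For an item $t$, a *$t$-line* is a set of points obtained by fixing $j$ and all items other than $t$, and letting $y_t$ range over one block. The $t$-lines partition the set of points.

Call a point $(j,y)$ of positive probability *$t$-ambiguous* if there is another point $(j,\tilde y)$ of positive probability such that $F_j(\tilde y)=F_j(y)$, and $\tilde y$ differs from $y$ in item $t$ and in at most one other item. A point is $t$-ambiguous for at most $2D=o(m)$ items $t$.

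A $t$-line is *good* if

1. its points have positive probabilities, within a factor 2 of one another;
2. on it, $F_j$ is wired and obeys the checks; and
3. it contains no $t$-ambiguous point.

We say that $t$ is *good at* a point if the $t$-line through that point is good. We then write $\pi_t$ for its chart.

**Lemma 6.** *The expected number of items that are not good at $(J,Y)$ is $o(m)$.*

**Proof.** Fix a type $\kappa$ and a block $\mathcal B$. Choose an item $t$ of type $\kappa$ uniformly at random, and condition on $Y_t\in\mathcal B$. The probability of this event tends to $|\mathcal B|/|\mathcal Y_\kappa|>0$. The $t$-line through $(J,Y)$ gives a unit vector $a\in\mathbb C^{\mathcal B}$ of normalized amplitudes and a matrix $\Gamma=\Gamma_F$. Taking a partial trace in (7) and using Definition 2, we obtain
$$\mathbb E\big[a_y\overline{a_{y'}}\,\Gamma(y,y')\big]\to C_\kappa(y,y')/|\mathcal B|. \tag{9}$$
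If $y\ne y'$, $a_ya_{y'}\ne0$ and $|\Gamma(y,y')|=1$, then $y$ is $t$-ambiguous. Hence, for $y\ne y'$,
$$\mathbb E\big[|a_ya_{y'}|^2\,\mathbf 1[|\Gamma(y,y')|=1]\big]\to0. \tag{10}$$

The entries of $\Gamma$ lie in the compact set consisting of $0$ and the numbers $\pm\eta^{i}\gamma^{i'}$ with $i,i'\in\{0,1,2,\dots\}$. Every nonzero element of this set is isolated. Consider any weak subsequential limit of the laws of $(a,\Gamma)$. In this limit, (9) and (10) become equalities. The statements about the matrix $\Gamma$ in Lemma 5(i) and (ii) also remain valid. Indeed, the hypothesis of (i) is an open condition, and the conclusions are closed conditions. We now work with the limit law, and all assertions hold almost surely.

Let $y,y'$ be adjacent. By (10),
$$\big|a_y\overline{a_{y'}}\,\Gamma(y,y')\big|\le\tfrac\eta2\big(|a_y|^2+|a_{y'}|^2\big).$$
By (9), the right side has mean $\eta/|\mathcal B|$, which is also the modulus of the mean of $a_y\overline{a_{y'}}\,\Gamma(y,y')$. So equality holds and the phase is fixed:
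$$|a_y|=|a_{y'}|,\qquad a_y\overline{a_{y'}}\,\Gamma(y,y')=|a_y|^2\,C_\kappa(y,y'). \tag{11}$$
Thus $|a|$ is constant on each layer. On a layer where it is nonzero, multiplying (11) around triangles gives the hypothesis of Lemma 5(i). Then $\Gamma=C_\kappa$ on that layer, and (11) shows that $a$ is constant there. Index the layers by $z\in\mathbb Z_p$, and let $a_z$ be the value of $a$ on layer $z$.

For $z\ne z'$, let $\bar\Gamma_{zz'}$ be the mean of $\Gamma$ between the two layers. Let $C_{zz'}=\pm\gamma^k$ be the value of $C_\kappa$ there. By Lemma 5(ii),
$$\big|a_z\overline{a_{z'}}\,\bar\Gamma_{zz'}\big|\le\tfrac{\gamma^k}2\big(|a_z|^2+|a_{z'}|^2\big).$$
Averaging (9) over the two layers and repeating the equality argument gives
$$|a_z|=|a_{z'}|,\qquad a_z\overline{a_{z'}}\,\bar\Gamma_{zz'}=|a_z|^2\,C_{zz'}. \tag{12}$$
Since $a$ is a unit vector, no $a_z$ vanishes. So $|\bar\Gamma_{zz'}|=\gamma^k$, and the first alternative of Lemma 5(ii) holds. For $z'=z+1$, both $\bar\Gamma_{zz'}$ and $C_{zz'}$ equal $+\gamma^k$, so all the $a_z$ are equal. Now (12) gives $\Gamma=C_\kappa$ on all of $\mathcal B$.

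The event
$$\Big\{\Gamma=C_\kappa,\ \max_y|a_y|^2<2\min_y|a_y|^2\Big\}$$
is open, because $C_\kappa$ has no zero entry on $\mathcal B$. It has probability 1 under every limit law, so its probability tends to 1. By Lemma 5(iii), it implies conditions 1 and 2.

Finally, a line satisfying condition 1 has at most $2|\mathcal B|$ times the probability of any one of its points. So the expected number of items that satisfy condition 1 but not condition 3 is $O(D)=o(m)$. There are only finitely many types and blocks, and the lemma follows. ∎

### B. The values determine the wiring

Lemma 6 allows the chart of an item to depend on the contents of all the other items. We have to control this dependence, and we do so with an entropy bound.

At a given point, define the *wiring* $\mathcal M$ as follows. For each good item $t$, of type $\kappa$ say, join its register $(\kappa,w)$ to register $(\kappa,w)$ of site $\pi_t(w)$.

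This graph is a matching. Suppose that two good items were joined to the same site register. We could change its value to the same new value through either item. The two resulting points would have the same image under $F_j$, contrary to condition 3. By Lemma 6,
$$Km-o(m)\le\mathbb E|\mathcal M|\le Km. \tag{13}$$

Let $U$ be the list of the values of all registers in $Y$ and in $F_J(Y)$. It contains no levels, masks or flags.

**Lemma 7.** *There is a matching $\widehat{\mathcal M}$ between item registers and site registers, depending only on $(J,U)$, such that*
$$\limsup_{m\to\infty}\frac1m\,\mathbb E\big|\mathcal M\setminus\widehat{\mathcal M}\big|<\frac1{3K^2}.$$

**Proof.** Put $\zeta=\log q$, and fix a linear order $\prec$ on all registers of sites and items. For a register $\nu$, let $A_\nu$ be the event that $\mathcal M$ joins $\nu$ to a later register. Let $P_\nu=\Pr(A_\nu\mid J,U)$. Let $B_\nu$ be the event that the observed value $U_\nu$ has conditional probability at most $\zeta/q$, given $J$ and the earlier values $U_{\prec\nu}$. The event $B_\nu$ is determined by $(J,U)$.

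The event $A_\nu$ is a disjoint union of sets of $q$ points. Each set lies on a good line and is obtained by varying the common value of $\nu$ and its partner. On such a set, $(J,U_{\prec\nu})$ is constant, and each point carries at most a fraction $2/q$ of the probability. Fewer than $q/\zeta$ values can have conditional probability above $\zeta/q$. Therefore
$$\Pr(A_\nu\setminus B_\nu)\le\frac2\zeta\Pr(A_\nu). \tag{14}$$
Since $U$ is a function of $(J,Y)$, the chain rule and (5) give
$$\log\frac q\zeta\,\sum_\nu\Pr(B_\nu)\le H(U\mid J)\le H(Y)\le m(K\log q+Kp+N). \tag{15}$$
We also have $\sum_\nu\Pr(A_\nu)=\mathbb E|\mathcal M|$, and
$$P_\nu(1-P_\nu)\le(1-P_\nu)\mathbf 1_{B_\nu}+P_\nu\mathbf 1_{B_\nu^c}=\mathbf 1_{B_\nu}-P_\nu+2P_\nu\mathbf 1_{B_\nu^c}.$$
Take expectations, sum over $\nu$, and use (13)–(15). This yields
$$\sum_\nu\mathbb E\big[P_\nu(1-P_\nu)\big]\le\vartheta m+o(m), \tag{16}$$
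where $\vartheta<1/(9K^2)$ is the left side of (2). The bound is uniform in the order $\prec$.

Now let $\mathcal M'$ be a conditionally independent copy of $\mathcal M$, given $(J,U)$. The left side of (16) is the expected number of registers that have a later partner in $\mathcal M$ but none in $\mathcal M'$.

Choose $\prec$ uniformly at random. Let $\nu$ be either end of an edge of $\mathcal M\setminus\mathcal M'$. In $\mathcal M'$ it has a different partner, or no partner. With probability at least $1/6$, its $\mathcal M$-partner comes after it and its $\mathcal M'$-partner, if any, comes before it. Each edge has two ends, so
$$\mathbb E|\mathcal M\setminus\mathcal M'|\le3\vartheta m+o(m).$$
For each value of $(J,U)$, let $\widehat{\mathcal M}$ be the best realization of $\mathcal M'$. ∎

### C. From the wiring to a finite action

Call an item *regular* at a point if it is good there and all its $k$ edges belong to $\widehat{\mathcal M}$. The chart of a regular item is determined by $(J,U)$. By Lemmas 6 and 7, for large $m$ the expected number of irregular items is at most $m/(3K^2)$.

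Two distinct items are *neighbours* if $\widehat{\mathcal M}$ joins them to a common site. Each item has at most $kK\le K^2$ neighbours.

Let $y^{t'}$ be obtained from $y$ by adding 1 to all levels of item $t'$. Suppose that $t'$ is good at $(j,y)$. Then the only change in $F_j(y)$ is that the $k$ site registers wired to $t'$ move up one level. In particular, $U$ and $\widehat{\mathcal M}$ do not change.

Call an item $t$ *stable* at $(j,y)$ if it is regular there, and is also regular at $(j,y^{t'})$ for every neighbour $t'$ that is regular at $(j,y)$.

**Lemma 8.** *For large $m$ there is a point at which at most $m$ items are not stable. At any point, let $t,t'$ be stable items of different types. Then:*

*(i) If $\pi_t(w)=\pi_{t'}(w')$ and $\ell$ is a letter with $w\ell,w'\ell\in W$, then $\pi_t(w\ell)=\pi_{t'}(w'\ell)$.*

*(ii) If $\pi_t(w)=\pi_{t'}(w)=s$, $g\in V$ and $wg\in W$, then $\pi_t(wg)=s$ if and only if $g\in\operatorname{Fix}(c_s)$.*

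**Proof.** The count is a mass-transport argument, in the sense of [19]. The map $y\mapsto y^{t'}$ permutes each good $t'$-line. It changes probabilities by a factor of at most 2 and preserves the neighbour relation. Hence
$$\mathbb E\sum_{t'\text{ good}}\#\{\text{neighbours of }t'\text{ irregular at }(J,Y^{t'})\}\le2\,\mathbb E\sum_{t'}\#\{\text{neighbours of }t'\text{ irregular at }(J,Y)\}.$$
Each irregular item is counted at most $K^2$ times on the right. So the expected number of items that are not stable is at most $(1+2K^2)\,m/(3K^2)\le m$.

In (i) and (ii) the items $t$ and $t'$ are neighbours. So $t$ is regular at both $(j,y)$ and $(j,y^{t'})$, with the same chart and the same flags. Its checks (8) hold at both points. Consequently, if one term on the left of (8) changes between the two points, so does the other. Let $\kappa'$ be the type of $t'$.

For (i), use the check of kind (a) with data $\kappa',\ell,w,w'$. Its first term changes, because register $(\kappa',w')$ of site $\pi_t(w)$ is wired to $t'$. So register $(\kappa',w'\ell)$ of site $\pi_t(w\ell)$ changes as well, and must be wired to $t'$. This says that $\pi_{t'}(w'\ell)=\pi_t(w\ell)$.

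For (ii), first let $g\in\operatorname{Fix}(c_s)$, and use the check of kind (b) with data $\kappa',g,w$. Its first term changes. So register $(\kappa',w)$ of site $\pi_t(wg)$ is wired to $t'$, and $\pi_t(wg)=\pi_{t'}(w)=s$. Conversely, the checks of kind (c) give $c_s(g)=c_{\pi_t(wg)}(e)$. If $\pi_t(wg)=s$, this means that $g\in\operatorname{Fix}(c_s)$. ∎

**Proof of Theorem 4, part 2.** Fix a point with at least $(L-1)m$ stable items. The *root* of such an item $t$ is the site $\pi_t(e)$. Since $\mathcal M$ is a matching, a site is the root of at most one stable item of each type. Call a site a *hub* if it is the root of at least two stable items, and let $\Omega_0$ be the set of hubs. Then
$$L|\Omega_0|+n\ge(L-1)m .$$
As $n\le Gm$ and $L=2G+2$, this gives $|\Omega_0|\ge m/2$.

By Lemma 8(i) and induction on word length, all stable items rooted at a hub $s$ have the same chart. Denote it by $\pi^s$. Any two hubs, equal or not, are roots of stable items of different types. So, for all hubs $s,s'$ and all letters $\ell$,
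$$\pi^s(w)=\pi^{s'}(w')\ \Longrightarrow\ \pi^s(w\ell)=\pi^{s'}(w'\ell) \tag{17}$$
whenever the four words lie in $W$. Lemma 8(ii) also applies to every chart $\pi^s$.

For $0\le i\le b$, let
$$\Omega_i=\{\pi^s(w):s\in\Omega_0,\ |w|\le ir_0\}.$$
Fix $i<b$. For each generator $\ell\in S$, define a partial map on $\Omega_{i+1}$ by $\pi^s(w)\mapsto\pi^s(w\ell)$, whenever both $w$ and $w\ell$ have length at most $(i+1)r_0$. By (17) for $\ell$, this map is well defined. By (17) for $\ell^{-1}$, it is injective. Extend it arbitrarily to a permutation of $\Omega_{i+1}$. We have now defined a finite action on $\Omega_{i+1}$.

If $|w|\le ir_0$ and $g\in V$, then following $g$ letter by letter gives $\pi^s(w)\cdot g=\pi^s(wg)$. By Lemma 8(ii), the elements of $V$ that fix the site $\pi^s(w)$ form exactly the set $\operatorname{Fix}(c_{\pi^s(w)})$. This set belongs to $\mathcal A$, by the definition of a label. Hence every point of $\Omega_i$ passes the test.

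The machine does not halt, so Theorem 3 gives $|\Omega_i|\le(1-\lambda)|\Omega_{i+1}|$. Iterating and using (1),
$$\frac m2\le|\Omega_0|\le(1-\lambda)^b\,n\le(1-\lambda)^b\,Gm<\frac m2 .$$
This contradiction completes the proof. ∎

## VI. Uncomputability and Catalysis

In this section the input to an algorithm is a pair of rational density matrices of arbitrary finite dimensions.

**Corollary 9.** *Let $R$ be any of $R_{\rm PIO}$, $R_{\rm SIO}$ and $R^*$. No algorithm approximates $R(\rho\to\sigma)$ within a fixed multiplicative factor, or within a fixed additive error. Moreover, no algorithm lists upper bounds on $R(\rho\to\sigma)$ whose infimum is always within a fixed factor of it.*

**Proof.** For a factor $A>1$, apply Theorem 4 with $\varepsilon<A^{-2}$. An approximation within that factor would decide halting. A list of upper bounds as described would contain a number below 1 exactly when the machine does not halt. Non-halting would then be recursively enumerable, which is false.

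For an additive error $A$, take $\varepsilon=1/2$ and replace $\rho$ by $\rho^{\otimes l}$ with $l>4A$. The rate is then at least $l$ or at most $l/2$, according to whether the machine halts. ∎

The last assertion rules out any enumerable family of computable converse bounds, such as ratios of monotones, that is always tight up to a constant factor.

**Corollary 10.** *Each of the following properties of $(\rho,\sigma)$ is undecidable.*

1. *For some $n\ge1$, an SIO maps $\rho^{\otimes n}$ exactly to $\sigma^{\otimes n}$.*
2. *For some finite-dimensional state $\tau$, an SIO maps $\rho\otimes\tau$ exactly to $\sigma\otimes\tau$.*
3. *For every $\delta>0$ there are a finite-dimensional state $\tau$ and an SIO that maps $\rho\otimes\tau$ to a state whose second marginal is $\tau$ and whose first marginal is within $\delta$ of $\sigma$ in trace norm.*

**Proof.** Property 1 implies property 2, by the construction of Duan *et al.* [20]. Take
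$$\tau=\frac1n\bigoplus_{i=0}^{n-1}\rho^{\otimes i}\otimes\sigma^{\otimes(n-1-i)}$$
and measure $i$. If $i<n-1$, exchange the input with one copy of $\sigma$ and raise $i$ by one. If $i=n-1$, convert the $n$ copies of $\rho$, output one copy of $\sigma$, and reset $i$ to $0$. All these steps are SIO.

Property 2 clearly implies property 3.

Property 3 implies $R^*(\rho\to\sigma)\ge1$. Indeed, use the same catalyst successively on $m\ge(\dim\tau)/\delta$ fresh copies of $\rho$. Every output marginal is within $\delta$ of $\sigma$. Now let $\delta\to0$.

For the states of Theorem 4, all three properties are therefore equivalent to halting. ∎

**Remark 11.** Whether an SIO maps one given state exactly to another is a semidefinite feasibility problem. It has one positive semidefinite matrix variable for each partial injection between the two bases, and it is decidable by Tarski's theorem [21]. Consequently, no computable function of $(\rho,\sigma)$ bounds the least number of copies in property 1, or the least catalyst dimension in property 2, whenever these exist.

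## VII. Positivity of the Rate Is Decidable

The gap in Theorem 4 can be made arbitrarily large. We now show that $\varepsilon$ cannot be replaced by zero there.

Delete the basis states on which $\rho$ has zero weight, and let $\mathcal Z$ be the remaining basis. Put $C(z,z')=\rho_{zz'}/\sqrt{\rho_{zz}\rho_{z'z'}}$. For an injection $F$ from a subset of $[d]$ into $\mathcal Z^{d-1}$, define
$$\Gamma_F(y,y')=C^{\otimes(d-1)}\big(F(y),F(y')\big).$$
Let $\mathcal K_d(\rho)$ be the cone of matrices $\sum_FA_F\circ\Gamma_F$. Here $A_F\ge0$ is supported on the domain of $F$, and $\circ$ is the entrywise product.

**Theorem 12.** *For any finite-dimensional state $\rho$ and any state $\sigma$ of dimension $d\ge2$, the following are equivalent.*

1. *$R_{\rm SIO}(\rho\to\sigma)>0$.*
2. *The infimum of $\|\Lambda(\rho^{\otimes n})-\sigma\|_1$ over all $n$ and all SIO $\Lambda$ is zero.*
3. *$\sigma\in\mathcal K_d(\rho)$.*
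4. *A postselected SIO maps $\rho^{\otimes(d-1)}$ exactly to $\sigma$.*

*In particular, for rational matrices it is decidable whether the rate is positive.*

**Proof.** The implication $1\Rightarrow2$ is immediate.

For $2\Rightarrow3$, note that one Kraus operator acting on $\rho^{\otimes n}$ gives the matrix
$$a_y\overline{a_{y'}}\prod_{s=1}^nC\big(F(y)_s,F(y')_s\big),$$
where $F$ is injective on the support of $a$. At most $d-1$ coordinates suffice to keep $F$ injective: add coordinates one at a time, each splitting a class of strings not yet separated (cf. [22]). By the Schur product theorem, the other factors can be absorbed into a positive semidefinite matrix $A_F$. After padding with constant coordinates, we see that every output lies in $\mathcal K_d(\rho)$. This cone is closed, because $\operatorname{Tr}(A_F\circ\Gamma_F)=\operatorname{Tr}A_F$.

For $3\Rightarrow4$, decompose each $A_F$ into terms $aa^\dagger$. The matrix $aa^\dagger\circ\Gamma_F$ is produced by the Kraus operator
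$$\sum_y a_y\,\langle F(y)|\rho^{\otimes(d-1)}|F(y)\rangle^{-1/2}\,|y\rangle\langle F(y)| .$$
After multiplication by a small common constant, these operators form part of an SIO.

For $4\Rightarrow1$, repeat the protocol on disjoint groups of $d-1$ copies and keep the successes.

Finally, condition 3 is a semidefinite feasibility problem with algebraic data, so it is decidable [21]. ∎

**Remark 13.** The same proof gives the limiting squared fidelity with which unlimited copies of $\rho$ yield the maximally coherent state $\Psi_d$ under SIO. It equals $\frac1d\max_F\|\Gamma_F\|_\infty$, where the maximum is the exponential of Lami's monotone $\mu_d$ [11] evaluated on $\rho^{\otimes(d-1)}$. For $d=2$ this recovers the formula of [10], and the value $\frac12+\frac{\sqrt2}4$ for the bound coherent state of [9].

## VIII. Discussion

We have shown that the asymptotic conversion rate between mixed states under SIO and PIO is uncomputable, although the rates to and from the cosbit have single-letter formulas. Under SIO, a finite calculation decides whether a conversion is possible at a positive rate, but no algorithm estimates that rate.

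Bound coherence is what makes the construction work. The converse in [9] and the maximal coherence monotone of [10] rest on the fact that extra copies cannot strengthen the coherence between two basis states. Our target states meet such limits with equality. Lemma 5 turns this equality into a rigid structure, using triangle signs as in the theory of two-graphs [23]. Lemma 7 then keeps that structure under control when the protocol is approximate and depends on the basis state.

Several questions remain open. Our upper bound needs the average single-copy error to vanish, and we have not proved a strong converse at a fixed error. The dimensions of our states grow with the machine, so the result says nothing about qubits or any other fixed dimension. Finally, the proof does not extend to IO, or to the class $\mathrm{DIIO}=\mathrm{IO}\cap\mathrm{DIO}$ introduced in [9]. These classes have no bound coherence and are still irreversible, and it would be interesting to know whether their mixed-state rates are computable.
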